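# THE PRICE OF STAYING IN THE LEVEL SET: LOWER BOUNDS FOR NONMONOTONE TRUST REGION METHODS WITH GRADIENT STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study methods that minimize a strongly convex function by steps along the exact negative gradient of its Moreau-Yosida regularization, whose condition number is at most $\kappa$. The classical nonmonotone acceptance tests keep the iterates in the initial level set. We construct a function of four variables on which every sequence of such steps that stays in this set needs $\Omega(\kappa^{1/5})$ iterations to halve the error, however the radii are chosen. Under the averaged test with fixed parameters, and for large $\kappa$, a second function forces $\Omega(\kappa^{1/3}\log(1/\epsilon))$ iterations for a small relative error $\epsilon$. If the test is dropped, a rule for the radii solves every problem of the class in $O(\log^{n-1}\kappa\,\log(\kappa/\epsilon))$ iterations, for each fixed dimension $n$. Thus, for fixed $n\ge4$, the acceptance test alone changes the dependence on $\kappa$ from polylogarithmic to polynomial.

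**AMS Subject Classification:** 90C25, 90C30, 90C60

**Key Words:** convex optimization, Moreau-Yosida regularization, nonmonotone trust region method, lower bound

## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and need not be differentiable. Except in Theorem 9, $f$ is strongly convex with modulus $b>0$. For fixed $\lambda>0$, its Moreau-Yosida regularization is

$$F(x)=\min_{y\in\mathbb R^n}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}. \tag{2}$$

We write $g=\nabla F$, $F_*=\min F$ and $\kappa=1+1/(b\lambda)$. The following facts are standard [6].

**Proposition 1.** *The function $F$ is convex and has the same minimizers and minimum value as $f$. Its gradient is Lipschitz with constant $1/\lambda$. If $f$ has modulus $b$, then $F$ has modulus $1/(\lambda\kappa)$.*

We also need a converse. It follows from the duality between strong convexity and Lipschitz continuity of the gradient.

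**Proposition 2.** *Let $\Phi$ be strongly convex with modulus $1/(\lambda\kappa)$, and let $\nabla\Phi$ be Lipschitz with constant $1/(2\lambda)$. Then $\Phi$ is the regularization (2) of a finite function $f$ that is strongly convex with modulus $b$.*

*Proof.* The conjugate $\Phi^*$ has modulus $2\lambda$, and its gradient has Lipschitz constant $\lambda\kappa=\lambda+1/b$. Hence $\psi=\Phi^*-\frac\lambda2\|\cdot\|^2$ has modulus $\lambda$ and a gradient with constant $1/b$. So $f=\psi^*$ is finite and has modulus $b$. The conjugate of its regularization is $\psi+\frac\lambda2\|\cdot\|^2=\Phi^*$. □

Sagara and Fukushima [14] solved (1) by applying a trust region method to $F$. Zhao and Gu [18] made that method nonmonotone and recomputed the radius afresh at each iterate. Their motive goes back to Grippo, Lampariello and Lucidi [4]: insisting on descent can make a method slow in a narrow curved valley.

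The usual remedy is to compare the trial value with a reference value. In [4] this is the largest of several recent function values. Zhang and Hager [17] and Gu and Mo [5] use a weighted average of past values, and [18] adopts the average of [5]. Tests of this kind also globalize the Barzilai-Borwein method [13]. When they give a provable advantage is a current question; see the conclusions of [3].

Whatever their memory, all these tests keep the iterates in the initial level set. This is Lemma 7 of [18], where it serves as a convenience of the analysis. We ask what it costs. To separate the effect of the test from that of a quasi-Newton matrix, we consider exact evaluations and steps

$$x_{k+1}=x_k-t_k\,g(x_k),\qquad t_k\ge0. \tag{3}$$

These include Cauchy steps for arbitrary model matrices, spectral gradient steps and relaxed proximal point steps. Put $e_k=F(x_k)-F_*$. We prove the following for fixed $n\ge4$.

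1. Suppose the iterates must satisfy $e_k\le He_1$, and $\kappa/H^2$ is large. Then there is a problem on which **every** choice of the $t_k$ needs $\Omega((\kappa/H^2)^{1/5})$ steps to halve the error (Theorem 5). The case $H=1$ covers all the tests above.
2. Under the averaged test with fixed parameters and large $\kappa$, there is a problem on which every choice of the $t_k$ gives $e_k\ge\frac12e_1\exp(-O(k\kappa^{-1/3}))$ for all $k$ (Theorem 6).
3. With no test, one deterministic rule reaches $e_k\le\epsilon e_1$ on every problem in $O(\log^{n-1}\kappa\,\log(\kappa/\epsilon))$ steps. Given $e_1$, it can also respect a bound $e_k\le He_1$ with $2\le H\le\kappa$, at a cost of $O(\sqrt{\kappa/H}\,\log^n(\kappa/\epsilon))$ steps (Corollary 10).

The two lower bounds are the main results. In both, the function is fixed before the steps are chosen. They therefore apply to adaptive and random rules, to unlimited line searches, and even to rules that know $f$ completely. The third result shows that the loss is caused by the test and not by the direction of the steps.

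The known sources of lower bounds do not give these results. On a convex quadratic, the reciprocals of the eigenvalues, taken in increasing order, give at most $n$ descent steps that reach the minimizer. The oracle lower bounds of Nemirovsky and Yudin [12] are polynomial in $\kappa$ only when the dimension grows.

The closest work concerns acceleration by step sizes. Altschuler and Parrilo [1] obtained $O(\kappa^{0.787}\log(1/\epsilon))$ steps with a predetermined schedule, and [16] treats relaxed proximal points in the same spirit. Lower bounds for such schedules are proved in [10, 9, 7]. They are quantitatively stronger than ours, but they require the schedule to be fixed before the function, and adaptive steps can do better [19].

Kelner et al. [8] obtained a polylogarithmic dependence on $\kappa$ for sums of a fixed number of well conditioned functions on orthogonal subspaces. Our algorithm borrows their recursive interleaving of long and short steps, but needs no decomposition. Its analysis uses the classical distance estimate for normalized subgradient steps [15], and adapts an argument for self-contracted curves from [11, 2].

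Section 2 describes the algorithms. Section 3 proves the lower bounds, and Section 4 proves the upper bounds.

## 2. Algorithms

The first algorithm is a frame for all the methods to which the lower bounds apply.

**Algorithm 1.** (Gradient Steps with Arbitrary Radii)

Step 1. Choose $x_1$ and set $k=1$.

Step 2. Compute $g(x_k)$ and choose $t_k\ge0$ in any way.

Step 3. If $x_k-t_kg(x_k)$ fails the acceptance test, return to Step 2.

Step 4. Define $x_{k+1}$ by (3), increase $k$ by one and go to Step 2.

Only accepted steps are counted. We assume that the test enforces one of two conditions.

**Assumption 1.** For a given $H\ge1$, all iterates satisfy $e_k\le He_1$.

**Assumption 2.** For given $\eta\in(0,1)$ and $\mu\in[0,1)$,

$$F(x_{k+1})\le D_k-\eta t_k\|g(x_k)\|^2,\qquad D_{k+1}=\mu_kD_k+(1-\mu_k)F(x_{k+1}), \tag{4}$$

where $D_1=F(x_1)$ and $0\le\mu_k\le\mu$.

**Remark 1.** Assumption 2 covers the Armijo test, the test of [5], and the test of [17] with $\eta_{\max}<1$. It also covers the algorithm of [18] with exact evaluations and Cauchy steps, for any matrices and radii. Indeed, the predicted reduction at a Cauchy point is at least $\frac12t_k\|g(x_k)\|^2$, so the ratio test with threshold $2\eta$ implies (4).

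The second algorithm accepts every step. Write $\nu=g(x)/\|g(x)\|$ at the current iterate $x$. A step of radius $\Delta$ replaces $x$ by $x-\Delta\nu$. The constants $K,r_d,\omega_d,\gamma_d$ depend only on $n$ and are specified in Section 4, with $\gamma_0=1/2$.

**Algorithm 2.** (Nested Radii) Given $s_0,\delta>0$, run $S(n,s_0)$ from $x_1$, and stop at the first iterate with $\|g(x)\|\le\delta$. For $1\le d\le n$, the procedure $S(d,s)$ is as follows.

Step 1. Begin a *pass* at scale $s$. Let $a$ be the current iterate and put $\Delta=s/\sqrt{2dr_d}$.

Step 2. Perform $r_d$ *rounds*. In each round, set $V=\{0\}$ and do the following $d$ times.

- If $\operatorname{dist}(\nu,V)\le\gamma_{d-1}$, run $S(d-1,\omega_ds)$ and interrupt it at the first iterate with $\operatorname{dist}(\nu,V)>\gamma_{d-1}$.
- Replace $V$ by $V+\operatorname{span}\{\nu\}$ and take a *main step* of radius $\Delta$.

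Step 3. Step 2 is broken off, with all procedures it has called, as soon as $\|x-a\|\ge Ks$. The pass is then *successful*. If Step 2 ends without this happening, the pass has *failed*, and $s$ is halved. In either case go to Step 1.

**Remark 2.** If several interruptions coincide, the outermost takes precedence. No call is made when $V=\{0\}$. Hence every pass begins with a main step, and $S(1,s)$ calls no other procedure.

## 3. Lower Bounds

The hard function has one slow variable $z$ and three transverse variables. Each transverse variable has a stiff wall on one side, and as $z$ decreases, a small force pushes the three towards their walls in turn. We show that some variable is always being pushed before it can have reached its wall. A long step would drive that variable into the wall, which the test forbids.

Fix a $12$-periodic $C^2$ function $\sigma:\mathbb R\to[-100,1]$ with

$$\sigma=1\ \text{ on }[0,4],\qquad \sigma=-100\ \text{ on }[-\tfrac{15}2,-\tfrac12].$$

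Fix also a compactly supported $C^2$ function $\theta$ with $\theta(y)=y$ for $|y|\le1$. Let $c_1\in(0,1]$ be an absolute constant, chosen in Lemma 3. For parameters $A\ge100$ and $h\ge1/A$, put

$$U=\sqrt{\frac{8h}A},\qquad w=\frac{c_1}{A^3U},\qquad M=\frac{128h}{w^2}=\frac{1024\,h^2A^5}{c_1^2}. \tag{5}$$

For $x=(z,u)\in\mathbb R\times\mathbb R^3$ define

$$G(x)=\tfrac12z^2+W(u)-\Pi(x),\qquad W(u)=\sum_{j=1}^3\Big(\frac A2u_j^2+\frac M2[u_j]_+^2\Big),$$

where $[y]_+=\max\{y,0\}$. Here $\Pi=0$ for $z\le0$, and for $z>0$

$$\Pi(x)=\frac{c_1z^2}{A^2}\sum_{j=1}^3\theta\Big(\frac{u_j}{Uz}\Big)\,\sigma\Big(-\frac{11}2A\ln z-4j\Big).$$

The starting point is $x_1=(1,-15w,-15w,-15w)$. We write iterates as $x_i=(z_i,u_i)$, with transverse components $u_{i,j}$.

**Lemma 3.** *For a suitable absolute constant $c_1$,*

$$|\Pi(x)|\le z^2/A^2,\qquad\|\nabla\Pi(x)\|\le|z|/A. \tag{6}$$

*The function $G$ is strongly convex with modulus $1/2$, its gradient is Lipschitz with constant $2M$, and $\min G=G(0)=0$. At $x_1$ we have $W\le4/A^2$ and $|G-\frac12|\le5/A^2$.*

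*Proof.* We have $1/U\le A$, and $\theta$ has compact support. Hence, for $z>0$ and $r=0,1,2$, each partial derivative of $\Pi$ of order $r$ is bounded by an absolute constant times $c_1A^{r-2}z^{2-r}$. Choose $c_1$ so that (6) holds and $\|\nabla^2\Pi\|\le1/2$ for $z>0$.

By (6), $\Pi$ is $C^1$ across $z=0$, so $\nabla\Pi$ is Lipschitz with constant $1/2$ on $\mathbb R^4$. The claims on convexity and smoothness follow, since $A+M+\frac12\le2M$. Also $\nabla G(0)=0$. Finally $w\le A^{-2}$, so at $x_1$ we have $W\le338A^{-3}\le4A^{-2}$. □

The next lemma is the core of the paper.

**Lemma 4.** *Let $x_{i+1}=x_i-t_i\nabla G(x_i)$ with $t_i\ge0$, and put $\tau_i=At_i$. Suppose that*

$$G(x_{i+1})\le(\tfrac12+h)z_i^2 \tag{7}$$

*for $i=1,\dots,N$. Then, for the same indices,*

$$\tau_i<1,\qquad(1-2t_i)z_i\le z_{i+1}\le z_i. \tag{8}$$

*Proof.* We prove (8) by induction, together with

$$z_i>0,\qquad W(u_i)\le4hz_i^2. \tag{9}$$

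Lemma 3 gives (9) for $i=1$. Let $k\le N$, and assume (9) for $i\le k$ and (8) for $i<k$.

For $i\le k$, (9) and (5) give $|u_{i,j}|\le Uz_i$ and $u_{i,j}\le wz_i/4$. Thus $\theta$ acts as the identity at these iterates, and

$$u_{i+1,j}=(1-\tau_i)u_{i,j}+\tau_iwz_i\,\sigma\big(-\tfrac{11}2A\ln z_i-4j\big)-t_iM[u_{i,j}]_+. \tag{10}$$

By (6),

$$z_{i+1}=(1-y_i)z_i,\qquad0.99\,t_i\le y_i\le1.01\,t_i. \tag{11}$$

Choose $j\in\{1,2,3\}$ and an integer $q$ such that the phases

$$\varphi_i=-\tfrac{11}2A\ln z_i-4j-12q$$

satisfy $\varphi_k\in[0,4]$. For $i<k$ we have $t_i<0.01$, so (11) yields

$$5\tau_i\le\varphi_{i+1}-\varphi_i\le6\tau_i. \tag{12}$$

*We first show that $u_{k,j}<0$.* Let $p$ be the least index with $\varphi_p\ge-15/2$, and let $r$ be the least index with $\varphi_r\ge-1/2$. Then $p\le r\le k$. For $p\le i\le k$ we have $\varphi_k-\varphi_i\le23/2$, and therefore $1\le z_i/z_k\le3/2$.

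Put $v_i=u_{i,j}/(wz_k)$, so that $v_p\le1$. Dropping the last term of (10), we obtain

$$v_{i+1}+100\le(1-\tau_i)(v_i+100)\qquad(p\le i<r), \tag{13}$$

$$\tfrac32-v_{i+1}\ge(1-\tau_i)(\tfrac32-v_i)\qquad(r\le i<k). \tag{14}$$

If $p=1$, then $v_p\le-15$, and (13) gives $v_r\le-15$. If $p>1$, then $\varphi_p<-3/2$ by (12), so $\sum_{p\le i<r}\tau_i\ge1/6$. In this case (13) gives

$$v_r+100\le101e^{-1/6}<86.$$

In both cases $v_r\le-14$.

Next, $\varphi_k-\varphi_r\le9/2$, so (12) gives $\sum_{r\le i<k}\tau_i\le9/10$. Hence $\prod_{r\le i<k}(1-\tau_i)\ge1/10$. By (14), $\frac32-v_k\ge1.55$, and so $u_{k,j}<0$.

*We now show that $\tau_k<1$.* Suppose that $\tau_k\ge1$. Since $u_{k,j}<0$ and $\sigma(\varphi_k)=1$, (10) gives $u_{k+1,j}\ge\tau_kwz_k$. Therefore

$$W(u_{k+1})\ge\tfrac12M\tau_k^2w^2z_k^2=64h\tau_k^2z_k^2.$$

By (11), $z_{k+1}^2\ge(1-4t_k)z_k^2$. Using (6) and $1/A\le h$, we get

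$$\tfrac12z_{k+1}^2-\Pi(x_{k+1})\ge(\tfrac12-A^{-2}-2t_k)z_k^2\ge(\tfrac12-3h\tau_k)z_k^2.$$

Adding the last two estimates gives $G(x_{k+1})\ge(\frac12+61h)z_k^2$, contrary to (7). Hence $\tau_k<1$, and (11) gives the rest of (8) for $i=k$.

Finally, $z_{k+1}\ge0.98z_k>0$. By (6), (7) and (11),

$$W(u_{k+1})\le hz_k^2+\tfrac12(z_k^2-z_{k+1}^2)+A^{-2}z_k^2\le3hz_k^2\le4hz_{k+1}^2.$$

This is (9) for $i=k+1$. □

Whenever $M=\kappa/8$, Lemma 3 and Proposition 2 show that

$$F=\frac2{\lambda\kappa}\,G \tag{15}$$

is the regularization of a finite function with modulus $b$. Multiplying a function by a positive constant only rescales the $t_k$, and it preserves Assumptions 1 and 2. We may therefore work with $G$. For $n>4$, we add half the squared norm of the extra variables to $G$ and start them at zero, where they remain.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, $b,\lambda>0$ and $H\ge1$, with $\kappa\ge CH^2$. Then there are a function $f$ with modulus $b$ and a point $x_1$ such that every sequence (3) satisfying Assumption 1 has*

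$$e_k>\tfrac12e_1\qquad\text{for all }k\le c\,(\kappa/H^2)^{1/5}.$$

*Proof.* Take $h=H$ and choose $A$ so that $M=\kappa/8$. By (5), $A$ is an absolute multiple of $(\kappa/H^2)^{1/5}$, and $A\ge100$ if $C$ is large. Define $F$ by (15).

If $z_i\ge3/4$, Assumption 1 gives

$$G(x_{i+1})\le0.51H\le\tfrac9{16}(\tfrac12+H)\le(\tfrac12+h)z_i^2,$$

which is (7). By Lemma 4 and induction,

$$z_k\ge(1-2/A)^{k-1}\ge\tfrac34\qquad\text{for }k\le1+A/8.$$

For these $k$, (6) gives $G(x_k)\ge0.49\cdot\frac9{16}>\frac12G(x_1)$. □

In particular, a rule that always halves the error in $N$ steps must, on some problem, let the error reach a constant times $\sqrt\kappa\,N^{-5/2}e_1$.

The averaged test also forces the reference value to follow the iterates down. This gives a better exponent, and a bound that holds for all $k$.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $n\ge4$, put $m=1/(\eta(1-\mu))$, and let $b,\lambda>0$ satisfy $\kappa\ge Cm^5$. Then there are a function $f$ with modulus $b$ and a nonoptimal point $x_1$ such that every sequence (3) satisfying Assumption 2 has*

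$$e_k\ge\tfrac12\,e_1\exp\big(-C(m^2/\kappa)^{1/3}k\big)\qquad\text{for all }k.$$

*Proof.* Take $h=8m/A$ and choose $A$ so that $M=\kappa/8$. By (5), $A$ is an absolute multiple of $(\kappa/m^2)^{1/3}$. If $C$ is large, then $A\ge100m$, so $1/A\le h\le1/2$. Again we work with $G$.

By (4), the sequence $D_k$ is nonincreasing. Put $D_0=D_1$ and

$$E_k=\tfrac12(D_{k-1}+D_k)-\tfrac12z_k^2.$$

We claim that $E_k\le hz_k^2$ for all $k$. Lemma 3 gives this for $k=1$. Assume it for all indices $i\le k$. Then $G(x_{i+1})\le D_i\le(\frac12+h)z_i^2$, so (8) holds for $i\le k$.

Since $W$ has modulus $A$ and minimum zero, $\|\nabla W\|^2\ge2AW$. With (6), this gives

$$\|\nabla G\|^2\ge0.98z^2+\tfrac12\|\nabla W\|^2-\|\nabla\Pi\|^2\ge AW+z^2/A\ge A\big(G-\tfrac12z^2\big).$$

Hence (4) implies

$$D_k-D_{k+1}\ge\frac{\tau_k}m\big(G(x_k)-\tfrac12z_k^2\big).$$

Because $\tau_k<1$ and $D_{k-1}\ge G(x_k)$, we also have

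$$D_{k-1}-D_k\ge(1-\mu)\big(D_{k-1}-G(x_k)\big)\ge\frac{\tau_k}m\big(D_{k-1}-G(x_k)\big).$$

Adding these inequalities yields $D_{k-1}-D_{k+1}\ge\tau_kE_k/m$. By (8), $\frac12(z_k^2-z_{k+1}^2)\le2t_kz_k^2$. Therefore

$$E_{k+1}\le\Big(1-\frac{\tau_k}{2m}\Big)E_k+2t_kz_k^2\le(h-2t_k)z_k^2\le h(1-4t_k)z_k^2\le hz_{k+1}^2,$$

where we used $h\tau_k/(2m)=4t_k$ and $h\le1/2$. This proves the claim.

Thus (8) holds at every step, and $z_k^2\ge(1-2/A)^{2k}\ge e^{-5k/A}$. Since $G(x_k)\ge0.49z_k^2$ and $G(x_1)\le0.51$, the theorem follows. □

## 4. Global Convergence Without an Acceptance Test

We turn to Algorithm 2, whose steps are $x_{i+1}=x_i-\Delta_i\nu_i$. For every $y$,

$$\|x_{i+1}-y\|^2=\|x_i-y\|^2-2\Delta_i\langle\nu_i,x_i-y\rangle+\Delta_i^2. \tag{16}$$

By convexity, the inner product is nonnegative whenever $F(y)\le F(x_i)$.

A *run* is a finite string of consecutive iterates. Its *length* is $\sum\Delta_i$, its *noise* is $\sum\Delta_i^2$, and its *displacement* is the distance between its endpoints. A *lowest point* of a run is an iterate in it with least value of $F$. Consecutive runs share an endpoint.

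Put $\beta=1/(2\sqrt{n+1})$. Fix a finite set $\mathcal N$ of unit vectors such that every unit vector is within $\beta$ of $\mathcal N$, and let $K=24|\mathcal N|/\beta$.

**Lemma 7.** *Consider $T$ consecutive runs, each with noise at most $s^2$ and displacement at least $Ks$. Let $y_1,\dots,y_T$ be lowest points of these runs. Then $F(y_1)>\dots>F(y_T)$ and*

$$\|y_j-y_i\|\ge4(j-i)s\qquad(i<j). \tag{17}$$

*If the first run is preceded by a run of noise at most $4s^2$, then $F(y_1)$ is smaller than every value on that run.*

*Proof.* Take one of the $T$ runs together with its predecessor. Suppose a lowest point of their union lay in the predecessor. By (16), both endpoints of the later run would be within $\sqrt5\,s$ of it, which contradicts $K>2\sqrt5$. This proves the assertions on values.

By (16), $y_j$ is within $s$ of the end of its run, so $\|y_{j+1}-y_j\|\ge(K-2)s$. Also, for $p<q\le l$,

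$$\|y_q-y_l\|^2\le\|y_p-y_l\|^2+(q-p+1)s^2. \tag{18}$$

Taking $q=p+1$ and using the triangle inequality, we obtain $\|y_l-y_p\|\ge Ks/4$ for all $l>p$.

We prove (17) by induction on $j-i$. For $i\le p<q<l\le j$, (18) and the induction hypothesis give

$$2\langle y_q-y_p,\,y_l-y_p\rangle\ge\|y_q-y_p\|^2-(q-p+1)s^2\ge0.$$

Fix $p$ with $i\le p<j$. The unit vectors in the directions $y_l-y_p$, $p<l\le j$, thus have nonnegative inner products. Let $v$ be the point of least norm in their convex hull. By Carathéodory's theorem, $\|v\|\ge1/\sqrt{n+1}=2\beta$. Each of these unit vectors has inner product at least $\|v\|$ with $v/\|v\|$. Hence some $v_p\in\mathcal N$ satisfies

$$\langle v_p,\,y_l-y_p\rangle\ge\beta Ks/4\qquad(p<l\le j).$$

One vector of $\mathcal N$ serves for at least $(j-i)/|\mathcal N|$ indices $p_1<p_2<\cdots$. Summing along these indices and ending at $j$, we get $\|y_j-y_{p_1}\|\ge6(j-i)s$. By (18),

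$$\|y_j-y_i\|\ge6(j-i)s-\sqrt{j-i}\,s\ge4(j-i)s.\qquad\square$$

Put $\rho=\lambda\delta/4$ and $\ell=\log_2(2+s_0/\rho)$. Steps are taken only where $\|g\|>\delta$, so Proposition 1 gives

$$\|\nu_i-\nu_j\|\le\tfrac12\qquad\text{whenever }\|x_i-x_j\|\le\rho. \tag{19}$$

Call a run *$d$-flat* if the directions $\nu_i$ of all its steps lie within $\gamma_d$ of one subspace of dimension at most $d$.

**Lemma 8.** *The constants of Algorithm 2, and further constants $\Lambda_d,J_d\ge1$ depending only on $n$, can be chosen so that the following hold for $1\le d\le n$ and $s\le s_0$.*

*(a) Every pass of $S(d,\cdot)$ at scale $s$, finished or not, has noise at most $s^2$, length at most $\Lambda_ds$, and at most $\Lambda_d\ell^{d-1}$ steps.*

*(b) A $d$-flat initial part of $S(d,s)$ uses at most $K\ell$ scales smaller than $s$, and at most $J_d$ passes at each of them.*

*Proof.* We use induction on $d$. Set

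$$\zeta=\tfrac12\gamma_{d-1}^d\,d^{-d/2},\qquad r_d=\lceil36K^2d/\zeta^2\rceil.$$

*Part (a).* A pass has at most $dr_d$ main steps, with total noise at most $s^2/2$. For $d=1$ there are no other steps. For $d>1$ set

$$\omega_d=\frac1{2dr_d(3K+J_{d-1})}.$$

Each call of $S(d-1,\omega_ds)$ is $(d-1)$-flat until it is interrupted. Its iterates lie within $2Ks$ of $a$. By Lemma 7, its number $T$ of successful passes at the initial scale satisfies $4(T-1)\omega_ds\le4Ks$. So it makes at most $3K/\omega_d$ passes at that scale.

By the induction hypothesis, the noise, length and number of steps of one call are at most

$$(3K+J_{d-1})\omega_ds^2,\qquad(3K+J_{d-1})\Lambda_{d-1}s,\qquad\Big(\frac{3K}{\omega_d}+J_{d-1}K\ell\Big)\Lambda_{d-1}\ell^{d-2},$$

respectively. A pass makes at most $dr_d$ calls. This proves (a) for a suitable $\Lambda_d$.

*Part (b).* Suppose a pass fails at a scale $s'\le\rho/K$. By (19), all its directions have inner product at least $1/2$ with the first one. Its displacement is then at least $\frac12s'\sqrt{dr_d/2}\ge Ks'$, which is impossible for a failed pass. Hence failures occur only at scales above $\rho/K$, and there are at most $K\ell$ halvings.

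Now set

$$J=J_d=\lceil2\Lambda_d+2+2K/\zeta\rceil,\qquad\gamma_d=\frac{\gamma_{d-1}^d}{4(d+1)\Lambda_d}.$$

It remains to show that, in a $d$-flat run, a failed pass cannot be followed by $J$ successful ones. Suppose that it is. Let the failed pass have scale $s'$, first point $a$ and last point $a'$. Let $y$ be a lowest point of the last successful pass, and put $Y=\|y-a\|$.

By Lemma 7 and (a), $F(y)$ is smaller than every value on the failed pass, and

$$Y\ge2(J-1)s'-2\Lambda_ds'\ge Js'.$$

The path from $a$ to $y$ has length at most $\Lambda_d(1+J/2)s'\le\Lambda_dY$. So the unit vector $\xi=(y-a)/Y$ lies within $\Lambda_d\gamma_d$ of the subspace $L$ that witnesses flatness.

Summing (16) over the failed pass gives

$$2\sum_i\Delta_i\langle\nu_i,x_i-y\rangle\le\|a-y\|^2-\|a'-y\|^2+s'^2\le3Ks'Y.$$

All terms on the left are nonnegative. Hence there is a round in which each main step satisfies

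$$0\le\langle\nu_i,x_i-y\rangle\le3KY\sqrt{d/r_d}\le\zeta Y/2.$$

Since $\|x_i-a\|\le Ks'\le\zeta Y/2$, the $d$ main directions of this round satisfy $|\langle\nu_i,\xi\rangle|\le\zeta$.

By Step 2, these directions span a parallelepiped of volume at least $\gamma_{d-1}^d$. The matrix with these columns has all singular values at most $\sqrt d$, so its smallest is at least $\gamma_{d-1}^dd^{-(d-1)/2}$. By the choice of $\zeta$, the projection of $\xi$ onto their span has norm at most $1/2$. Together with $\xi$, they therefore span a $(d+1)$-dimensional volume of at least $\gamma_{d-1}^d/2$.

On the other hand, all $d+1$ unit vectors lie within $\Lambda_d\gamma_d$ of $L$, and $\dim L\le d$. Replacing them one at a time by their projections onto $L$ shows that the volume is at most $(d+1)\Lambda_d\gamma_d=\gamma_{d-1}^d/4$. This contradiction proves (b). □

**Theorem 9.** *Let $f$ be convex, with a minimizer $x^*$ such that $\|x_1-x^*\|\le R$. There is a constant $C_n$, depending only on $n$, such that Algorithm 2 stops after at most*

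$$C_n(R/s_0+\ell)\,\ell^{n-1}$$

*steps, and all its iterates satisfy*

$$\sqrt{e_k}\le\sqrt{e_1}+C_ns_0/\sqrt\lambda. \tag{20}$$

*Proof.* Every run is $n$-flat. Suppose the first $T$ passes of $S(n,s_0)$ are successful. By (16), their iterates lie within $R+Ts_0$ of $x^*$. Lemma 7 gives $4(T-1)s_0\le2R+2Ts_0$, so $T\le R/s_0+2$. By Lemma 8, the total number of steps is at most

$$(R/s_0+3+J_nK\ell)\,\Lambda_n\ell^{n-1}.$$

By Lemma 7, the lowest points of the successful passes at scale $s_0$ have values at most $F(x_1)$. Each such pass has length at most $\Lambda_ns_0$. All later passes together have length at most $(1+J_n)\Lambda_ns_0$. So every iterate $x_k$ is within $r=(2+J_n)\Lambda_ns_0$ of a point $y$ with $F(y)\le F(x_1)$.

The Lipschitz property of $g$ gives $\|g(y)\|^2\le2e_1/\lambda$. Therefore

$$e_k\le e_1+r\sqrt{2e_1/\lambda}+\frac{r^2}{2\lambda}=\Big(\sqrt{e_1}+\frac r{\sqrt{2\lambda}}\Big)^2.\qquad\square$$

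**Corollary 10.** *Let $f$ have modulus $b$, let $\kappa\ge2$, and let $0<\epsilon\le1/2$. The implied constants below depend only on $n$.*

*(a) With restarts, and given $b$ and $\lambda$, Algorithm 2 reaches $e_k\le\epsilon e_1$ in $O(\log^{n-1}\kappa\,\log(\kappa/\epsilon))$ steps.*

*(b) Given also $e_1$ and $H\in[2,\kappa]$, it reaches $e_k\le\epsilon e_1$ in $O(\sqrt{\kappa/H}\,\log^n(\kappa/\epsilon))$ steps while satisfying Assumption 1.*

*Proof.* By Proposition 1,

$$\tfrac\lambda2\|g(x)\|^2\le F(x)-F_*\le\tfrac{\lambda\kappa}2\|g(x)\|^2,\qquad\|x-x^*\|^2\le2\lambda\kappa\,(F(x)-F_*).$$

For (a), start from a point $x$ with $s_0=\lambda\kappa\|g(x)\|$ and $\delta=\|g(x)\|/\kappa$. We may take $R=s_0$. By Theorem 9, $O(\log^n\kappa)$ steps divide the gradient norm by $\kappa$. After $j$ repetitions the relative error is at most $\kappa^{1-2j}$, which gives the bound.

For (b), take $s_0=\sqrt{\lambda He_1}/(4C_n)$ and $\delta^2=2\epsilon e_1/(\lambda\kappa)$. Then (20) gives $e_k\le He_1$. Moreover, $R/s_0=O(\sqrt{\kappa/H})$ and $\ell=O(\log(\kappa/\epsilon))$. □

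**Remark 3.** For fixed $n\ge4$, halving the error takes $O(\log^n\kappa)$ unrestricted steps. If the error may at most double along the way, the worst-case number lies between $\Omega(\kappa^{1/5})$ and $O(\kappa^{1/2}\log^n\kappa)$. We have not determined the exact exponent, and the lower bounds leave $n=2,3$ open. They do not cover inexact evaluations or steps that use a matrix to change the direction. The constants of Algorithm 2 grow very rapidly with $n$, so it establishes the separation but is not a practical method.

## References

[1] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule, arXiv:2309.07879 (2023).

[2] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, **25** (2015), 1211-1239.

[3] A. Ding, T.H. Tran, L.N. Vicente, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, arXiv:2609.11567 (2026).

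[4] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.*, **23** (1986), 707-716.

[5] N. Gu, J. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization, *Comput. Math. Appl.*, **55** (2008), 2158-2172.

[6] J.-B. Hiriart-Urruty, C. Lemaréchal, *Convex Analysis and Minimization Algorithms*, Springer-Verlag, Berlin (1993).

[7] Y. Jeong, Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100 (2026).

[8] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales, arXiv:2111.03137 (2021).

[9] K. Liu, Y. Ye, Silver rate is (almost) optimal for gradient descent: The strongly convex case, arXiv:2609.26873 (2026).

[10] J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418 (2026).

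[11] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38** (1991), 211-227.

[12] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[13] M. Raydan, The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem, *SIAM J. Optim.*, **7** (1997), 26-33.

[14] N. Sagara, M. Fukushima, A trust region method for nonsmooth convex optimization, *J. Ind. Manag. Optim.*, **1** (2005), 171-180.

[15] N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer-Verlag, Berlin (1985).

[16] B. Wang, S. Ma, J. Yang, D. Zhou, Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum, arXiv:2410.08890 (2024).

[17] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.*, **14** (2004), 1043-1056.

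[18] Y. Zhao, N. Gu, Solving nonsmooth convex optimization with a nonmonotone trust region algorithm, *Int. J. Pure Appl. Math.*, **44** (2008), 311-325.

[19] *Adaptive gradient descent breaks the silver rate*, arXiv:2612.38130 (2026).
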